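# A Square-Root Law for Truncated Stationary Distributions of Piecewise Analytic Lattice Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating a Markov chain on a $d$-dimensional lattice to a box of side $a$ leaves a linear system with $a^d$ unknowns per phase. This paper shows that, for fixed $d$, roughly the square root of that number suffices. We assume bounded jumps, a small amount of noise in each coordinate, and transition probabilities that are analytic, with uniform relative bounds, between a bounded number of axis-parallel thresholds. The drift is unrestricted. The truncated stationary distribution then lies within $\epsilon$ of an explicit linear space of dimension $a^{d/2}$ per phase, up to logarithmic factors, and this exponent is optimal. A randomized algorithm computes the distribution in an expected $a^{d/2+1}$ arithmetic operations, up to a factor that is nearly quadratic in the number of phases and polylogarithmic in $a$, $1/\epsilon$ and a bound on the mean regeneration time. Under the strong exponential time hypothesis, no algorithm achieves an exponent below $(d-1)/2$.

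## 1. Introduction

Consider a Markov chain $X=(X_n:n\ge0)$ with countable state space $S$ and transition matrix $P$. Suppose that some state $z$ is reached from every state in finite mean time, and put $\tau(z)=\inf\{n\ge1:X_n=z\}$. The stationary distribution $\pi$ is then proportional to the mean occupation measure of a cycle from $z$ to $z$.

To compute $\pi$, one chooses a finite set $A\ni z$ and discards the part of the cycle from the exit time $T$ of $A$ onward. With $B(x,y)=P(x,y)I(y\ne z)$ for $x,y\in A$, the resulting approximation is

$$
\tilde\pi=u/\|u\|,\qquad u=\delta_z(I-B)^{-1},\tag{1}
$$

where $\|\cdot\|$ is the $\ell^1$ norm. Equivalently, $\tilde\pi$ is stationary for the matrix $\tilde P$ that redirects all exits from $A$ to $z$.

The study of such truncations began with Seneta (1967) and is surveyed by Kuntz et al. (2021). Tweedie (1998) obtained a priori error bounds. Infanger and Glynn (2022) and Glynn and Zheng (2025) use Lyapunov functions to bound the error a posteriori. Both take $A$ to be as large as the computing budget allows, so the cost of solving (1) determines which models can be treated. We study that cost when

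$$
A=\{0,\dots,a-1\}^d\times F,
$$

where $F$ is a finite set of phases. If the mass of $\pi$ is spread over the box, as it is for queues in heavy traffic, no substantially smaller truncation set is available.

The solver of Cohen et al. (2018) handles (1) in time nearly linear in the number of transitions, which is of order $a^d$. Several methods use fewer unknowns.

- Discrete Galerkin methods (Deuflhard et al. 2008) and tensor methods (Gupta et al. 2017) are often effective in practice. Kazeev and Schwab (2015) prove compression bounds for product-form reaction networks.
- The closest work is Zhang and Gurvich (2020), who aggregate a discounted problem to slightly more than the square root of its original number of states. They require slow drift and smooth local moments. Their error is of lower order than the value function, but is not driven to an arbitrary tolerance.

We prove that the square-root reduction holds at arbitrary accuracy, in the presence of boundaries, discontinuities and drifts of order one. Our hypothesis, Assumption 1, asks for bounded jumps, analyticity between boundedly many axis-parallel thresholds, and some noise in every coordinate. Let

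$$
H\ge\max_{x\in A}E_x\,(\tau(z)\wedge T)
$$

be known. For instance, $H=\max_Ag$ will do if $g\ge0$ satisfies the Lyapunov inequality $Bg\le g-1$. For fixed $d$, and under Assumption 1, we show the following.

1. The vector $\tilde\pi$ is within $\epsilon$ of a space of piecewise polynomials of dimension $O(|F|a^{d/2}\log^{4d}(|A|/\epsilon))$; see Theorem 1. No linear space serving the whole class has a smaller exponent; see Proposition 2.
2. An approximation with error $\epsilon$ can be computed in an expected $|F|^2a^{d/2+1}\log^{O(d)}(|A|H/\epsilon)$ arithmetic operations; see Theorem 2.
3. For $d\ge2$, the exponent $d/2+1$ cannot be lowered below $(d-1)/2$ unless the strong exponential time hypothesis fails; see Theorem 3.

The scale $\sqrt a$ arises as follows. Transition probabilities change over distances of order $a$, and in the time needed to travel that far, noise erases detail finer than $\sqrt a$. The same balance appears in Batchelor (1959). We make it rigorous with an integration by parts in the manner of Bismut (1984), combined with complex translations of the transition probabilities.

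To solve the compressed system, we use aggregation and disaggregation (Koury et al. 1984), with the solver of Cohen et al. (2018) on the aggregated chain. The weights are found by repeatedly halving a discount rate, an idea taken from Cohen et al. (2016) and Ahmadinejad et al. (2019). The lower bound uses queue lengths as noisy registers. Exact counter simulations appear in Gamarnik (2007), and Braverman et al. (2017) study how noise limits the memory of a dynamical system.

Section 2 constructs the approximation and Section 3 the algorithm. Section 4 contains the lower bounds, and Section 5 verifies the assumption for two families of models.

## 2. The Compressed Approximation

Let $A\subseteq S\subseteq\mathbb Z_+^d\times F$, with $a\ge2$. We write $x=(q,\phi)$ and $x+v=(q+v,\phi)$. A *move* is a pair $(v,\phi')$, which takes $(q,\phi)$ to $(q+v,\phi')$.

Fix a set $\Theta\subseteq\{0,\dots,a-1\}$ of *thresholds* containing $0$, $a-1$ and the coordinates of $z$. Let $\ell(n)$ be the distance from $n$ to $\Theta$.

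**Assumption 1.** There are an integer $b\ge2$ and signs $s_1,\dots,s_d\in\{-1,1\}$ such that $|\Theta|\le b$ and transitions from $A$ change each coordinate by at most $b$. Moreover, the following hold whenever $x\in A$ and $\ell=\ell(q_i)\ge b$.

(a) For each move there is a function $f$, analytic on $\{|\zeta|<\ell/b\}$, such that $f(n)$ is the probability of that move from $x+n\mathbf e_i$ for all integers $n$ in this disc. Each such function satisfies $|f|\le bf(0)$, and their sum over all moves is identically one.

(b) $P(x,x)\ge1/b$ and $P(x,x+s_i\mathbf e_i)\ge\ell/(ba)$.

All other transition probabilities may be arbitrarily small. Below, $C$ and $c$ denote positive constants depending only on $b$ and $d$.

Call a sequence $(\mu_s:s\ge0)$ of sub-probability vectors on $A$ an *evolution* if $\mu_0$ is constant on $A-\{z\}$ and $\mu_{s+1}=\mu_sB$ on $A-\{z\}$. One example is $\mu_s=\delta_z\tilde P^s$.

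Fix a coordinate $i$ and a level $n_0\in\{0,\dots,a-1\}-\Theta$. Put

$$
\ell=\ell(n_0),\qquad \mathbf e=s_i\mathbf e_i,\qquad \nabla v(x)=v(x+\mathbf e)-v(x),
$$

and let $W(\rho)=\{x\in A:|q_i-n_0|\le\rho\}$.

**Proposition 1.** *Suppose Assumption 1 holds. There is a $c_0>0$ such that, if $p\ge1$ is an integer and $\lambda=\sqrt{pa}/\ell\le c_0$, then every evolution satisfies*

$$
\sum_{y\in W(\ell/8)}|\nabla^p\mu_s(y)|\le(C\lambda)^p\tag{2}
$$

*and*

$$
|\nabla\mu_s(y)|\le C\lambda\big(p\,\mu_s(y)+p\,\mu_{s+1}(y+\mathbf e)+e^{-p}\big),\qquad y\in W(0),\tag{3}
$$

*for all $s\ge0$.*

*Proof.* Put $t=\lfloor\ell/(16bp)\rfloor$ and $R=\sqrt{p\ell}$. Since $\ell\le a$, we have $p/\ell\le\lambda^2\le c_0^2$. For small $c_0$, it follows that

$$
p\le\ell/16,\qquad 2p\le R<\ell/(2b),\qquad p/R\le\lambda .
$$

A path of at most $t+1$ steps from $W(3\ell/8)$ stays in $W(\ell/2)$ for as long as it stays in $A$. It therefore avoids $z$, and it can leave $A$ only through a coordinate other than $i$. Translating such a path by $n\mathbf e$, with $0\le n\le p$, does not affect whether it stays in $A$ or avoids $z$.

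We will use the following fact. Let $Z$ be a sum of martingale differences that are bounded by $\sigma$ and whose conditional variances add up to at most $\sigma^2$. Then $E|Z|\le\sigma$, and the inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $Ee^{|Z|/\sigma}\le6$. Since $v\le p+e^{v-p}$, every event $G$ satisfies

$$
E[|Z|;G]\le\sigma\big(p\,P(G)+6e^{-p}\big).\tag{4}
$$

*Translating the transition probabilities.* For $x\in W(\ell/2)$ and $y\in A$, let $B_\zeta(x,y)=f(s_i\zeta)$, where $f$ is the function attached to the move from $x$ to $y$. If $f(0)=0$, then $f\equiv0$. Otherwise, write $f(s_i\zeta)=f(0)(1+\omega)$.

The Schwarz lemma gives $|\omega|\le C|\zeta|/\ell$. Also $\sum f(0)\omega=0$, where the sum is over moves. By the Cauchy–Schwarz inequality,

$$
\sum_y|B_\zeta(x,y)|\le\Big(\sum f(0)|1+\omega|^2\Big)^{1/2}
=\Big(1+\sum f(0)|\omega|^2\Big)^{1/2}\le e^{C|\zeta|^2/\ell^2}.
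$$

Hence, for $x\in W(3\ell/8)$ and $s\le t$, the row $B_\zeta^s(x,\cdot)$ is analytic in $\zeta$ and has norm at most $C$ on $\{|\zeta|\le R\}$. At integers $0\le n\le p$, we have $B_n^s(x,y)=B^s(x+n\mathbf e,y+n\mathbf e)$.

Let $D_j^s$ be the $j$th forward difference of $n\mapsto B_n^s$ at zero. This is an average of the $j$th derivative over $[0,j]$, so Cauchy's estimate gives

$$
\|D_j^s(x,\cdot)\|\le Cj!\,(2/R)^j\le Cj!\,(2\lambda/p)^j,\qquad 1\le j\le p.\tag{5}
$$

For a pointwise bound, write $D_1^s(x,y)=E_x[\Lambda-1;X_s=y,T>s]$. Here $\Lambda=\prod_{k<s\wedge T}(1+\omega_k)$, and $\omega_k$ is the value of $\omega$ at $\zeta=1$ for the $k$th move. The $\omega_k$ are martingale differences bounded by $C/\ell$. Thus $|\log\Lambda|\le C$ and $|\Lambda-1|\le C|\sum_k\omega_k|+C/\ell$. Applying (4) with $\sigma=C\lambda$ gives

$$
|D_1^s(x,y)|\le C\lambda\big(pB^s(x,y)+e^{-p}\big).\tag{6}
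$$

*Gaining one difference from the noise.* Let $U$ be the shift matrix, with $U(x,x+\mathbf e)=1$, and put

$$
J=\frac1{t+1}\sum_{s=0}^tB^s(U-I)B^{t-s}.
$$

Define $\xi_s=0$ on $\{T\le s\}$, and otherwise

$$
\xi_s=\frac{I(X_{s+1}=X_s+\mathbf e)}{P(X_s,X_s+\mathbf e)}-\frac{I(X_{s+1}=X_s)}{P(X_s,X_s)} .
$$

For $x\in W(3\ell/8)$, the Markov property gives

$$
J(x,y)=E_x\Big[\frac1{t+1}\sum_{s=0}^t\xi_s;\ X_{t+1}=y,\ T>t+1\Big].
$$

By Assumption 1(b), the $\xi_s$ are martingale differences whose absolute values and conditional variances are at most $3ba/\ell$. Since $3ba/(\ell(t+1))\le48b^2\lambda^2$, we may again take $\sigma=C\lambda$. Therefore

$$
\|J(x,\cdot)\|\le C\lambda,\qquad |J(x,y)|\le C\lambda\big(pB^{t+1}(x,y)+e^{-p}\big).\tag{7}
$$

Next, $(UB^s-B^sU)(x,y+\mathbf e)=D_1^s(x,y)$. The matrix $(U-I)B^t-J$ is the average over $s$ of $(UB^s-B^sU)B^{t-s}$. So (5) and (7) give

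$$
\|B^t(x+\mathbf e,\cdot)-B^t(x,\cdot)\|\le C\lambda.\tag{8}
$$

Similarly, $J-B^t(U-I)$ is the average of $B^s(UB^{t-s}-B^{t-s}U)$. For $x\in W(\ell/4)$, (6) and (7) give

$$
|B^t(x,y+\mathbf e)-B^t(x,y)|\le C\lambda\big(pB^t(x,y)+pB^{t+1}(x,y+\mathbf e)+e^{-p}\big).
$$

Summing this against $\mu_{s-t}(x)$ proves (3) for $s\ge t$. For $s<t$, constancy of $\mu_0$ gives $\nabla\mu_s(y)=\sum_x\mu_0(x)D_1^s(x,y)$, and (3) follows from (6).

*Higher differences.* Put $\rho_k=\ell/4-k(bt+1)$, so that $\rho_p\ge\ell/8$. Let $G_0=1$ and

$$
G_k=\sup_s\sum_{y\in W(\rho_k)}|\nabla^k\mu_s(y)|,\qquad 1\le k\le p.
$$

For $s\ge t$, $y\in W(\rho_k)$ and $0\le n\le k$, we have

$$
\mu_s(y+n\mathbf e)=\sum_x\mu_{s-t}(x+n\mathbf e)B_n^t(x,y).
$$

The Leibniz rule for differences yields

$$
\nabla^k\mu_s(y)=\sum_{j=0}^k\binom kj\sum_x\nabla^{k-j}\mu_{s-t}(x+j\mathbf e)\,D_j^t(x,y).
$$

Take absolute values and sum over $y\in W(\rho_k)$. By summation by parts in $x$ and (8), the term $j=0$ contributes at most $C\lambda G_{k-1}$. For $j\ge1$, only points with $x+j\mathbf e\in W(\rho_{k-j})$ occur, and (5) bounds the contribution by $C(2\lambda)^jG_{k-j}$.

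For $s<t$, we have $\nabla^k\mu_s=\mu_0D_k^s$ on $W(\rho_k)$, and the sum is at most $C(2\lambda)^k$. Consequently,

$$
G_k\le C_1\sum_{j=1}^k(2\lambda)^jG_{k-j}.
$$

By induction, $G_k\le(2(1+C_1)\lambda)^k$, which proves (2). ∎

Inequality (3) is a lattice counterpart of the gradient estimate of Hamilton (1993). It will be used in Section 3.

We now build a mesh. Fix an integer $p\ge p_0(b,d)$. Partition $\{0,\dots,a-1\}$ into intervals $I$, each of which is a singleton or satisfies

$$
|I|\le\frac{\min_{n\in I}\ell(n)}{p^2\sqrt a}.\tag{9}
$$

To do so, make each threshold a singleton, and cut each component of $\{n:2^j\le\ell(n)<2^{j+1}\}$ into pieces of length $\max(1,\lfloor2^j/(p^2\sqrt a)\rfloor)$, allowing one shorter piece. This produces at most $Cp^2\sqrt a\log a$ intervals.

A *cell* is a product of $d$ intervals and one phase. In particular, $\{z\}$ is a cell. Let $\mathcal V_k$ consist of the functions on $A$ that are, on each cell, polynomials of degree less than $k$ in every coordinate.

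If $n_0$ lies in a non-singleton interval $I$, then (9) gives

$$
\lambda\le p^{-3/2}/|I|,\tag{10}
$$

so Proposition 1 applies. Suppose $|I|>p$, and number its points $0,\dots,|I|-1$ in the direction $\mathbf e$. The error at $n\ge p$ of interpolating a function $v$ at the first $p$ points is

$$
\sum_{j=0}^{n-p}\binom{n-1-j}{p-1}\nabla^pv(j).
$$

Apply this to $\mu_s$ on every line in direction $\mathbf e$. By (2) and (10), the total $\ell^1$ error over $\{q_i\in I\}$ is at most

$$
\binom{|I|}{p}(C\lambda)^p\le(Cp^{-3/2})^p\le e^{-p}.
$$

Intervals with $|I|\le p$ incur no error.

Let $\Pi_i$ be the orthogonal projection in $\ell^2(A)$ onto the functions that have degree less than $p$ in $q_i$ on each cell. We have shown that $\|(I-\Pi_i)\mu_s\|_2\le ae^{-p}$. The $\Pi_i$ act on different tensor factors of each cell. They therefore commute, and their product projects onto $\mathcal V_p$. Hence

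$$
\|\mu_s-\Pi_1\cdots\Pi_d\mu_s\|\le|A|^{1/2}\sum_i\|(I-\Pi_i)\mu_s\|_2\le d|A|^{3/2}e^{-p}.
$$

This bound passes to convex combinations and limits. Since $\tilde\pi$ is the Cesàro limit of $\delta_z\tilde P^s$, we have proved our first theorem.

**Theorem 1.** *Suppose Assumption 1 holds and $p\ge p_0$. Then*

$$
\dim\mathcal V_p\le|F|\,(Cp^3\sqrt a\log a)^d,
$$

*and $\tilde\pi$ is within $\ell^1$ distance $d|A|^{3/2}e^{-p}$ of $\mathcal V_p$. The same is true of every member of every evolution.*

**Remark 1.** Accuracy $\epsilon$ requires only $p=O(\log(|A|/\epsilon))$. Theorem 1 involves neither $H$ nor a mixing time, and $\mathcal V_p$ depends on the model only through the box and the thresholds.

## 3. The Algorithm

We count real arithmetic operations, and the evaluation of one entry of $P$ counts as one operation. Given $\epsilon\in(0,1)$, put

$$
N=\max(N_0,|A|H/\epsilon),\qquad L=\log N,\qquad p=\lceil L^3\rceil,\qquad\theta=N^{-3},
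$$

where $N_0=N_0(b,d)$ is sufficiently large. We use the mesh associated with this $p$. With this choice, an error of size $e^{-p}$ remains far below $\theta$ after amplification by $N^{O(L)}$.

**A regularized problem.** Let $\nu=\delta_z+\theta\mathbf 1$. For $\theta/2\le\alpha\le1$, define

$$
M_\alpha=(1+\alpha)I-B,\qquad m_\alpha=\nu M_\alpha^{-1}=\sum_{s\ge0}(1+\alpha)^{-s-1}\nu B^s.\tag{11}
$$

The rows of $(I-B)^{-1}$ sum to at most $H$. The resolvent identity therefore gives $\|m_\alpha-u\|\le\theta|A|H+\alpha H^2$.

Call $w\in\mathcal V_p$ a *weight for $\alpha$* if $\|w-m_\alpha\|\le\theta/20$. Since $m_\alpha\ge\theta/2$, a weight lies between $0.9\,m_\alpha$ and $1.1\,m_\alpha$. If $\alpha\le\theta$, it also satisfies $\|w-u\|\le\epsilon/2$. Because $\|u\|\ge1$, the probability vector $\hat\pi=w/\|w\|$ then satisfies

$$
\|\hat\pi-\tilde\pi\|\le\epsilon.\tag{12}
$$

We will compute weights for $\alpha=1,\frac12,\frac14,\dots$ in turn, stopping once $\alpha\le\theta$.

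Weights have two further properties. First, the rows of $M_\alpha$ have norm at most $3$, so

$$
wM_\alpha=\nu+(w-m_\alpha)M_\alpha\ge\theta/2.\tag{13}
$$

Second, $\nu B^s/\|\nu\|$ is an evolution, and $\|\nu\|e^{-p}/\alpha\le\theta/2\le m_\alpha$. Summing (3) with the coefficients in (11) gives

$$
|\nabla m_\alpha(y)|\le Cp\lambda\,\big(m_\alpha(y)+m_\alpha(y+\mathbf e)\big)
$$

for neighboring points of a cell. By (10), $\log m_\alpha$ varies by at most $Cp^{-1/2}\le\log2$ over a cell. Hence

$$
\max w\le3\min w\quad\text{on each cell}.\tag{14}
$$

**Solving one linear system.** Let $w$ be a weight for $\alpha$, and suppose we want $\sigma M_\alpha^{-1}$ for a given row vector $\sigma$. We write the solution as a pointwise product $wf^\dagger$. Put

$$
\langle f,g\rangle=\sum_xw(x)f(x)g(x),\qquad \mathcal Lf=\frac{(wf)M_\alpha}{w},\qquad\mathcal E(f)=\langle\mathcal Lf,f\rangle,
$$

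and let $\|\cdot\|_w$ be the associated norm. Then $\mathcal Lf^\dagger=\sigma/w$. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_w$ agree within factors of $N^C$.

We have $B\mathbf 1\le\mathbf 1$, and (13) gives $wB\le(1+\alpha)w$. Expanding the square shows that

$$
\mathcal E(f)\ge\frac\alpha2\|f\|_w^2+\frac12\sum_{x,y}w(x)B(x,y)\big(f(x)-f(y)\big)^2.\tag{15}
$$

Write $\mathcal L=(1+\alpha)(I-\mathcal Q)$. The same two inequalities say that $\mathcal Q$ is substochastic and $w\mathcal Q\le w$. By Jensen's inequality, $\mathcal Q$ is a contraction for $\|\cdot\|_w$. Thus $\|(I-\mathcal Q)f\|_w^2\le2\langle(I-\mathcal Q)f,f\rangle$, and so

$$
\|\mathcal Lf\|_w^2\le4\mathcal E(f),\qquad\|\mathcal Lf\|_w\le4\|f\|_w.\tag{16}
$$

Let $\Pi_0$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto the piecewise constants $\mathcal V_1$. On a cell with sides $I_1,\dots,I_d$, the Poincaré inequality for the uniform measure states that

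$$
\sum(f-\bar f)^2\le\sum_i|I_i|^2\sum\big(f(x+s_i\mathbf e_i)-f(x)\big)^2,
$$

where $\bar f$ is the cell average and the last sum is over edges within the cell. On these edges, (9) and Assumption 1(b) give $|I_i|^2\le ba\,B(x,x+s_i\mathbf e_i)$. Together with (14) and (15), this yields

$$
\|(I-\Pi_0)f\|_w^2\le6ba\,\mathcal E(f).\tag{17}
$$

The constant in (17) depends on neither $\alpha$ nor $H$. This is why slow mixing will not slow the iteration.

Let $\Pi$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\mathcal U=\mathcal V_{4p^2}$. By (15), there is a unique $f^*\in\mathcal U$ with $\Pi(\mathcal Lf^*-\sigma/w)=0$. For every $g\in\mathcal U$, we have $\mathcal E(f^\dagger-f^*)=\langle\mathcal L(f^\dagger-f^*),f^\dagger-g\rangle$. So (15) and (16) give

$$
\|f^*\|_w\le\frac2\alpha\|\sigma/w\|_w,\qquad\|f^*-f^\dagger\|_w\le\frac8\alpha\min_{g\in\mathcal U}\|g-f^\dagger\|_w.\tag{18}
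$$

To compute $f^*$, start from $f=0$ and alternate two steps.

(i) Add to $f$ the unique element of $\mathcal V_1$ that makes $\Pi_0(\mathcal Lf-\sigma/w)=0$.

(ii) Replace $f$ by $f-\frac14\Pi(\mathcal Lf-\sigma/w)$.

Let $\Delta=f-f^*$ and $\Delta^\perp=(I-\Pi_0)\Delta$. Step (i) leaves $\Delta^\perp$ unchanged and ensures that $\Pi_0\mathcal L\Delta=0$. At that point, $\langle\Pi\mathcal L\Delta,\Delta^\perp\rangle=\mathcal E(\Delta)$. Step (ii) then replaces $\Delta^\perp$ by $\Delta^\perp-\frac14\Pi\mathcal L\Delta$. By (16) and (17), the squared norm of the new vector is at most

$$
\|\Delta^\perp\|_w^2-\tfrac12\mathcal E(\Delta)+\tfrac14\mathcal E(\Delta)\le\Big(1-\frac1{24ba}\Big)\|\Delta^\perp\|_w^2.\tag{19}
$$

After step (i), we also have $\mathcal E(\Delta)\le2\mathcal E(\Delta)^{1/2}\|\Delta^\perp\|_w$. With (15), this gives

$$
\|\Delta\|_w^2\le\frac8\alpha\|\Delta^\perp\|_w^2.\tag{20}
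$$

Thus $O(ap)$ iterations, ending with step (i), determine $f^*$ to within $N^Ce^{-p}\|\sigma\|$.

**The cost of an iteration.** On each cell, we replace the probability of each move by a tensor-product interpolant. Along a side with at most $p$ points, we use every point. Along a longer side $I$, we use $p$ nodes spaced $\lfloor|I|/p\rfloor$ apart. The Lagrange formula bounds the sup-norm of this interpolation operator by $(4p)^{p-1}/(p-1)!\le11^p$.

By Assumption 1(a) and (9), a Taylor polynomial of degree less than $p$ approximates the probability along any line of the cell to within $2b(b/p^2)^p$. The tensor-product interpolation error is therefore at most

$$
C\,11^{dp}(b/p^2)^p\le e^{-p}.
$$

This uses at most $p^d$ rows of $P$ per cell, and no other rows are read.

For $\sigma\in\mathcal V_p$, all required inner products are now sums of polynomials over boxes. Power-sum formulas evaluate each in $p^{O(d)}$ operations. There are $|F|a^{d/2}L^{O(d)}$ cells, each interacts with at most $C|F|$ others, and $\Pi$ acts on each cell separately. Assembly and step (ii) thus cost $|F|^2a^{d/2}L^{O(d)}$ operations.

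Step (i) is a linear system indexed by cells $\mathcal C,\mathcal C'$, with entries

$$
\sum_{x\in\mathcal C,\ y\in\mathcal C'}w(x)M_\alpha(x,y).
$$

The off-diagonal entries are non-positive, and all entries have magnitude at most $N^C$. The row sums are at least $\alpha\min w\ge N^{-C}$. By (13), the column sums are also at least $N^{-C}$. The interpolated matrix has the same properties once any positive off-diagonal entries are reset to zero.

Adjoining one vertex turns such a matrix into an Eulerian directed Laplacian. We use the following consequence of Cohen et al. (2018): *a system of this form with $k$ non-zero entries can be solved to relative accuracy $\eta$, with probability at least $1/2$, in $k\log^{O(1)}(kN/\eta)$ operations.* The inverse matrix has norm at most $N^C$, so we can verify an answer from its residual and repeat on failure. Step (i), to accuracy $e^{-p}$, therefore has the same expected cost bound as step (ii).

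Interpolation and inexact solution perturb each step by at most $N^Ce^{-p}(\|f\|+\|\sigma\|)$. By (19) and (20), the powers of the exact iteration matrix have norms whose sum is at most $N^C$. The computed $f^*$ is consequently still accurate to $N^Ce^{-p}\|\sigma\|$.

**Halving $\alpha$.** Suppose that $\alpha>\theta$ and that we have a weight $w$ for $\alpha$. Define

$$
v_0=0,\qquad v_{k+1}=\Big(\nu+\frac\alpha2v_k\Big)M_\alpha^{-1}.\tag{21}
$$

This recursion contracts by a factor $1/2$ in $\ell^1$ and has fixed point $m_{\alpha/2}$. So $\|v_k-m_{\alpha/2}\|\le\theta/40$ after $k=O(L)$ steps.

Each $v_k$ is a non-negative combination of the vectors $\nu B^s$, with coefficients summing to at most $2/\alpha$. By Theorem 1, $v_k$ is within $N^Ce^{-p}$ of $\mathcal V_p$.

Let $\bar w$ be the maximum of $w$ on a cell. By (14), the first $3p$ terms of the series

$$
\frac1w=\frac1{\bar w}\sum_{j\ge0}\Big(1-\frac w{\bar w}\Big)^j
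$$

have relative error at most $(2/3)^{3p}\le e^{-p}$. Hence $v_k/w$ is within $N^Ce^{-p}$ of $\mathcal U$.

Let $\mathcal G(\sigma)$ be the $\ell^2$-orthogonal projection of $wf^*$ onto $\mathcal V_p$. By (18), $\mathcal G$ is a linear map of norm at most $N^C$, and

$$
\Big\|\mathcal G\Big(\nu+\frac\alpha2v_k\Big)-v_{k+1}\Big\|\le N^Ce^{-p}.
$$

Run (21) with the computed version of $\mathcal G$ in place of $M_\alpha^{-1}$. Since $\nu\in\mathcal V_1$, all right-hand sides lie in $\mathcal V_p$. By induction, the $k$th iterate is within $N^{Ck}e^{-p}$ of $v_k$. For $k=O(L)$ this is at most $\theta/40$, so we obtain a weight for $\alpha/2$. We used only the defining property of a weight, so errors do not accumulate from one value of $\alpha$ to the next.

To start at $\alpha=1$, we sum the first $O(L)$ terms of (11), projecting onto $\mathcal V_p$ after each multiplication by the interpolated $B$. By Theorem 1, the $s$th term has error at most $N^{C(s+1)}e^{-p}$, so the sum is a weight.

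In all, there are $O(L)$ values of $\alpha$, $O(L)$ systems for each value, and $O(ap)$ iterations for each system. Together with (12), this establishes our main result.

**Theorem 2.** *Fix $b$ and $d$, and suppose Assumption 1 holds. Given $\Theta$, $H$ and $\epsilon\in(0,1)$, the algorithm above returns a piecewise polynomial probability vector $\hat\pi$ that always satisfies $\|\hat\pi-\tilde\pi\|\le\epsilon$. It reads $|F|a^{d/2}L^{O(d)}$ rows of $P$, and its expected number of arithmetic operations is at most*

$$
|F|^2\,a^{d/2+1}\,L^{O(d)},\qquad L=O\big(\log(|A|H/\epsilon)\big).
$$

**Remark 2.** The regenerative a posteriori bounds can be evaluated from $\hat\pi$. Let $r\ge0$. Suppose that, for $y\notin A$, Lyapunov functions provide bounds $g_1(y)\ge E_y\sum_{j<\tau(z)}r(X_j)$ and $g_2(y)\ge E_y\tau(z)$. Let $h_k(x)\ge\sum_{y\notin A}P(x,y)g_k(y)$ on $A$.

The occupation measure of a full cycle is $u+\xi$, where $\xi\ge0$, $\xi r\le uh_1$ and $\|\xi\|\le uh_2$. This is the argument of Glynn and Zheng (2025) with return set $\{z\}$. If $\bar h$ bounds $r+h_1$ and $h_2$ on $A$, then Theorem 2 gives

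$$
\frac{\hat\pi r-\epsilon\bar h}{1+\hat\pi h_2+\epsilon\bar h}\le\pi r\le\hat\pi(r+h_1)+\epsilon\bar h,
\qquad\|\pi-\hat\pi\|\le2\hat\pi h_2+\epsilon(1+2\bar h).
$$

When $r,h_1,h_2$ are polynomials of bounded degree on each cell, these bounds can be computed within the cost of Theorem 2. For example, $h_k$ can be a constant on $\{\max_iq_i\ge a-b\}$ and zero elsewhere.

**Remark 3.** The exponent $d/2+1$ is less than $d$ when $d\ge3$. In lower dimensions, one can find $f^*$ by Gaussian elimination, which needs no pivoting because of (15). Banded elimination gives total cost $|F|^3a^{1/2}L^{O(1)}$ for $d=1$. Nested dissection (George 1973) gives $|F|^3a^{3/2}L^{O(1)}$ for $d=2$. The exponent is therefore below $d$ in every dimension.

## 4. The Lower Bounds

We first show that the exponent in Theorem 1 is optimal.

**Proposition 2.** *Let $S=A$, $|F|=1$, $z=0$ and $\Theta=\{0,a-1\}$. Suppose a linear space is within $\ell^1$ distance $1/2$ of the stationary distribution of every such chain satisfying Assumption 1 with $b=4d$. Then, for large $a$, its dimension is at least $ca^{d/2}$.*

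*Proof.* Let coordinate $i$ decrease by one with probability $q_i/(4da)$. Let it increase by one with probability $\gamma_i/(4da)$ unless $q_i=a-1$, where $0<\gamma_i\le a/2$. Otherwise the chain holds. Assumption 1 is satisfied with $s_i=-1$, and the stationary law is a product of Poisson$(\gamma_i)$ laws conditioned on the box.

Let $\gamma$ range over a grid of spacing $C\sqrt a$. By Chebyshev's inequality, the resulting $ca^{d/2}$ laws place mass at least $0.9$ on pairwise disjoint cubes. The matrix of masses that their approximants assign to these cubes is strictly diagonally dominant, because $0.9-0.1-0.5>0$. Hence the approximants are linearly independent. ∎

We turn to arbitrary algorithms. The strong exponential time hypothesis (SETH) asserts that, for every $\eta>0$, there is a $k$ such that $k$-SAT on $n$ variables has no $O(2^{(1-\eta)n})$ time algorithm. We include bounded-error randomized algorithms.

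The Subset Sum problem asks whether some subset of given integers $y_1,\dots,y_n\in[1,Y]$ sums to $Y$. Abboud et al. (2019) prove that *under SETH, for every $\eta>0$ there is a $\delta>0$ such that Subset Sum cannot be solved in time $O(Y^{1-\eta}2^{\delta n})$.*

Fix $d\ge2$ and an instance of Subset Sum. Let $\beta=\lfloor Y^{1/(d-1)}\rfloor+1$, and let $\mathbf y_j=(y_{j,1},\dots,y_{j,d-1})$ be the base-$\beta$ digits of $y_j$. A subset is a solution precisely when the sum of its digit vectors belongs to

$$
\mathcal Y=\Big\{v\in\{0,\dots,n\beta\}^{d-1}:\sum_iv_i\beta^{i-1}=Y\Big\}.
$$

Each $v_i$ is determined modulo $\beta$ by its predecessors. So $\mathcal Y$ has at most $(n+1)^{d-1}$ elements and can be listed in polynomial time.

Put

$$
\kappa=\frac1{10d},\qquad h=C_2n^2\beta^2,\qquad t_0=40dn(h+1),\qquad a=t_0+2,
$$

where $C_2=C_2(d)$ is a large integer. We construct a chain on $S=A$. Its first $d-1$ coordinates are registers, and its last coordinate is a clock that runs from $0$ to $h$ and back once for each item.

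There are $4n$ working phases $(j,\omega,\uparrow)$ and $(j,\omega,\downarrow)$, with $1\le j\le n$ and $\omega\in\{0,1\}$, and there is one draining phase. Let $z$ be the origin in the draining phase. At the following *switching states*, the phase changes with probability $1/2$ while $q$ stays fixed.

- At $z$, it changes to $(1,\omega',\uparrow)$, where $\omega'$ is a fresh fair bit.
- In phase $(j,\omega,\uparrow)$ with $q_d=h$, it changes to $(j,\omega,\downarrow)$.
- In phase $(j,\omega,\downarrow)$ with $q_d=0$, it changes to $(j+1,\omega',\uparrow)$ if $j<n$, and to the draining phase if $j=n$.

Every other transition holds or changes a single coordinate by one. A coordinate has *velocity* $\gamma$ if it decreases with probability $\kappa I(q_i>0)$ and increases with probability

$$
\kappa\,\big(I(q_i>0)+\gamma\big)^+\,I(q_i<a-1).
$$

We assign velocities as follows.

- In the draining phase, all velocities are $-1$.
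- At a non-switching working state, register $i$ has velocity $\omega y_{j,i}/\beta$. The clock has velocity $1$ if the phase is $\uparrow$ and $q_d<h$, and velocity $-1$ otherwise.
- At a switching working state, the registers have velocity $0$ and the clock does not move.

Assumption 1 holds with $\Theta=\{0,h,a-1\}$, $b=10d$, $s_i=-1$ and constant functions $f$.

Follow a cycle from the moment it leaves $z$, and let $\omega_1,\dots,\omega_n$ be its bits. Put $\varphi=q_d$ in $\uparrow$ phases and $\varphi=2h-q_d$ in $\downarrow$ phases. The quantity

$$
(2h+2)(j-1)+\varphi+I(\text{the phase is }\downarrow)
$$

has increments bounded by one and drift at least $\kappa$. Counting the final switch as one further unit, the work ends when this quantity reaches $n(2h+2)=\kappa t_0/2$. By Azuma's inequality, the work lasts more than $t_0$ steps with probability at most $e^{-\kappa^2t_0/32}$.

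From any state, the mean time for the clock to enter $[0,h]$ is $O(a)$. So is the mean time to finish the work, and so is the mean time to drain. We may therefore take $H=O(a)$, and $\pi(z)\ge c/a$.

During the first $t_0$ steps of a cycle, no coordinate reaches $a-1$. Up to that time or the end of the work, whichever comes first,

$$
q_i-\frac1\beta\Big(2h\sum_{k<j}\omega_ky_{k,i}+\omega_jy_{j,i}\,\varphi\Big)
$$

is a martingale with increments bounded by one. For $v\in\mathbb Z^{d-1}$, define the pairwise disjoint boxes

$$
\mathcal B_v=\{|q_i-2hv_i/\beta|<h/\beta\ \text{ for all }i<d\}.
$$

By Azuma's inequality, the registers at the final switch lie in the box indexed by $\sum_j\omega_j\mathbf y_j$, except with probability

$$
e^{-\kappa^2t_0/32}+2d\,e^{-h^2/(2\beta^2t_0)}\le2^{-n-2}.
$$

Let $D$ be the set of states with phase $(n,\cdot,\downarrow)$, clock zero, and registers in $\bigcup_{v\in\mathcal Y}\mathcal B_v$. Cycles begin at long-run rate $\pi(z)/2$, and final switches from $D$ occur at rate $\pi(D)/2$. Thus $\pi(D)/\pi(z)$ is the probability that a cycle makes its final switch from $D$. This is at least $\frac34 2^{-n}$ if the instance has a solution, and at most $\frac14 2^{-n}$ if it has none.

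The instance is therefore decided by $n^{O(1)}$ stationary probabilities of boxes, each computed to accuracy $\epsilon=c\,2^{-n}/(a(n+1)^d)$. Since $a=O(n^3Y^{2/(d-1)})$, a running time of $a^{(d-1)/2-\eta}(|F|\log(a/\epsilon))^{O(1)}$ would solve Subset Sum in time $Y^{1-2\eta/(d-1)}(n+\log Y)^{O(1)}$. This proves the following.

**Theorem 3.** *Assume SETH, and fix $d\ge2$ and $0<\eta<1/2$. Consider chains with $S=A$ and $H=O(a)$ that satisfy Assumption 1 with $b=10d$, and whose piecewise constant transition probabilities are given as a table of rationals of $O(\log a)$ bits. No algorithm computes the stationary probability of a given box in a given phase, to within $\epsilon$ for all such chains, in time*

$$
a^{(d-1)/2-\eta}\,\big(|F|\log(a/\epsilon)\big)^{O(1)}.
$$

**Remark 4.** The exponents in Theorems 2 and 3 differ by $3/2$ in every dimension, and we have not closed this gap. Theorem 3 concerns ordinary bit computation, whereas Theorem 2 counts real arithmetic operations. We have not carried out a full rounding error analysis.

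## 5. Examples

We verify Assumption 1 for two families of continuous-time models. Only the rows indexed by $A$ enter (1), so we may uniformize at twice the largest total jump rate on $A$. This gives $P(x,x)\ge1/2$.

**1. Queueing Networks with Finite Control.** Consider $d$ buffers with bounded batch sizes. The phase may record server positions, service phases, a random environment and the state of a controller. Suppose that the rates depend on $q$ only through comparisons of individual queue lengths with a bounded number of thresholds. Suppose also that each buffer has its own Poisson input, which does not change the phase and whose rate is at least a fixed fraction of the uniformization rate.

Then Assumption 1(a) holds with constant functions, and Assumption 1(b) holds with $s_i=1$. This covers priority networks, exhaustive polling systems and hysteretic control, at any load and with arbitrarily slow phase changes.

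**2. Stochastic Reaction Networks.** Fix a mass-action network with $d$ species, each of which undergoes first-order degradation. Let the volume be $V$, and let $a$ be proportional to $V$. A reaction consuming $k_i$ molecules of species $i$ has rate proportional to

$$
V\prod_i\prod_{j<k_i}\frac{q_i-j}V,
$$

so the uniformization rate is of order $a$.

If $b$ is large, $q_i\ge b$ and $|\zeta|<q_i/b$, then replacing $q_i$ by $q_i+\zeta$ at most doubles the modulus of each factor. The holding probability, defined as one minus the sum of the other functions, is then bounded as well. This gives Assumption 1(a). Degradation makes $P(x,x-\mathbf e_i)$ at least a fixed multiple of $q_i/a$, which gives Assumption 1(b).

In both families, Theorem 1 applies without further conditions. Theorem 2 gives cost $a^{d/2+1+o(1)}$ whenever $|F|$, $\log H$ and $\log(1/\epsilon)$ are all $a^{o(1)}$. It gives no saving for metastable models in which $H$ is exponential in $a$. Oblique discontinuities, such as those of shortest-queue routing, are outside Assumption 1. We report no numerical experiments, and the logarithmic factors have not been optimized.
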